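\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\D}{\Delta}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\hn}{\eta^{*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}

\title{Pliable Index Coding Bounds from the Maximum Degree and the Hereditary Nesting Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In pliable index coding (PICOD), a server broadcasts to clients that each know some messages and want any one further message. The optimal number of transmissions is known to lie between the nesting number and the maximum degree $\D$ of the hypergraph of request-sets. Let $\hn\le\D$ be the largest nesting number obtained by restricting the request-sets to a subset of the messages. For $\D\ge2$ we give a linear scheme, over every finite field, of length
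\[
O\big(\sqrt{\hn\D}+\hn\log\D\,\log(\D\log\Gamma)\big),
\]
where each request-set meets at most $\Gamma$ request-sets. We also prove a converse that applies to nonlinear codes. Over a fixed finite field, and for $4\le k\le D/\log^4D$, the worst-case optimal length of problems with $\D\le D$, $\hn\le k$ and at most $2^D$ clients is $\Theta(\sqrt{kD})$. A randomized algorithm with polynomial expected running time attains the upper bound within a factor $O(\log\D)$. Finally, for linear schemes over a fixed field, we show that some dependence on $\Gamma$ is unavoidable.
\end{abstract}

\section{Introduction}
In \emph{pliable index coding} (PICOD), proposed by Brahma and Fragouli \cite{BF}, a server holds $m$ messages and broadcasts without noise to $n$ clients. A client knows some of the messages and will accept any one of the others, which form its \emph{request-set}. This freedom distinguishes PICOD from index coding \cite{BK}, where each client names the message it wants. The aim is to minimize the number of transmissions, called the \emph{length} of the scheme.

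Brahma and Fragouli showed by a random construction that $O(\log^2n)$ transmissions suffice when $m$ is polynomial in $n$. Song and Fragouli \cite{SF} obtained this length for all $m$ by a deterministic algorithm, and a further greedy algorithm appears in \cite{Eghbal}. Krishnan, Mathew and Kalyanasundaram \cite{KMK} treated the request-sets as the edges of a hypergraph $\ch$. Using conflict-free colorings, they achieved length $O(\log^2\Gamma)$ when each edge meets at most $\Gamma$ edges. General converses have been obtained from decoding chains \cite{LT,OVSK}, which rest on the acyclic subgraph bound for index coding \cite{Neely}.

The closest work to ours is that of Tulasi Sowjanya B., Subramanian and Krishnan \cite{TSK}. Their Theorems 1 and 2 show that the optimal length over $\F_q$ satisfies
\begin{equation}\label{eq:old}
\eta(\ch)\le\beta_q(\ch)\le\D(\ch).
\end{equation}
Here $\D$ is the maximum degree, and the \emph{nesting number} $\eta$ is the height of the largest binary tree of nested request-sets. The upper bound parallels the bound $\D+1$ of Pach and Tardos \cite{PT} for conflict-free coloring. A binary tree of request-sets gives equality throughout \eqref{eq:old}, so an improvement must involve a second parameter.

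In this paper we use a hereditary version $\hn$ of the nesting number, which satisfies $\eta\le\hn\le\D$. Section \ref{sec:model} fixes the model. In Section \ref{sec:upper} we prove that, for $\D\ge2$ and every $q$,
\[
\beta_q(\ch)=O\big(\sqrt{\hn\D}+\hn\log\D\,\log(\D\log\Gamma)\big)
\]
(Theorem \ref{thm:upper}). If $\Gamma\le2^\D$ and $\hn\le\D/\log^4\D$, the first term dominates. The upper bound in \eqref{eq:old} can then be replaced by a constant times the geometric mean of $\hn$ and $\D$. In Section \ref{sec:lower} we show that, for fixed $q$, this order is the best possible in the worst case, even for nonlinear codes (Theorem \ref{thm:lower} and Corollary \ref{cor:tight}). For example, among problems with degree at most $D$ and at most $2^D$ clients, in which no two messages lie together in three request-sets, the worst-case length is $\Theta(\sqrt D)$. Section \ref{sec:disc} lists what remains open.

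\emph{Notation and basic definitions:} We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Entropy $H$ and mutual information $I$ are in bits. Implied constants are absolute unless stated otherwise. A hypergraph $\ch(\mc V,\mc E)$ is finite and has distinct nonempty edges. Its \emph{maximum degree} $\D$ is the largest number of edges containing one vertex. Its \emph{codegree} $\D_2$ is the largest number of edges containing two given distinct vertices. We let $\Gamma$ be the largest number of edges that meet one edge, that edge included, so $\D\le\Gamma\le|\mc E|$. The \emph{trace} $\ch|_U$ on $U\subseteq\mc V$ has as edges the nonempty sets $R\cap U$ with $R\in\mc E$. For vertex weights $w$, we put $w(U)=\sum_{v\in U}w(v)$.

\section{System model and the PICOD hypergraph}\label{sec:model}
We use the model of \cite{KMK,TSK}. The server holds $b=(b_v)_{v\in\mc V}\in\F_q^{\mc V}$. Each edge $R\in\mc E$ is a client that knows $b_v$ for all $v\notin R$. A scheme of length $L$ consists of an encoder $X:\F_q^{\mc V}\to\F_q^L$ and a decoder for each client. Each client $R$ must have a \emph{target} $v\in R$, not depending on $b$, such that its decoder always recovers $b_v$ from $X(b)$ and the side-information. The encoder and decoders are arbitrary functions. The scheme is \emph{linear} if $X$ is linear. The least length of a scheme is $\beta_q(\ch)$.

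\section{An upper bound based on the hereditary nesting number}\label{sec:upper}
We first prove a counting lemma for hypergraphs with small $\hn$. We use it to divide the clients into a few classes with little interference inside each class. Serving these classes gives Theorem \ref{thm:upper}. We then give an efficient variant and compare the result with earlier bounds.

\subsection{The hereditary nesting number and a counting lemma}
\begin{definition}
A \emph{nested collection} of length $L$ is a complete binary tree with $L$ levels whose nodes are edges, such that the two children of each internal node are disjoint subsets of it. The \emph{nesting number} $\eta(\ch)$ is the largest such $L$ \cite{TSK}. The \emph{hereditary nesting number} is
\[
\hn(\ch)=\max_{U\subseteq\mc V}\eta(\ch|_U).
\]
\end{definition}
Maximizing over traces follows the definition of hereditary discrepancy \cite{LSV}. A more permissive notion of nested collection was later introduced in \cite{TK}. It can only increase the parameter, so our upper bound holds for that notion too.

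\begin{proposition}\label{prop:basic}
$\eta\le\hn\le\min\{\D,\ \D_2+1,\ \log(\Gamma+1)\}$.
\end{proposition}
\begin{proof}
For the first inequality take $U=\mc V$. The $2^L-1$ sets of a nested collection in a trace are distinct. They therefore come from distinct edges, all of which meet the edge at the root. The $L$ edges on a root-to-leaf path share a vertex, and the first $L-1$ of them share two vertices.
\end{proof}

The following example shows that $\hn$ cannot be replaced by $\eta$ in Theorem \ref{thm:upper}.

\begin{example}
Take a complete binary tree with $L\ge3$ levels. The messages are the pairs $(f,i)$ with $f$ a leaf and $i\in[L]$. A node $u$ at level $j$ has request-set $\{(f,i): f\text{ is in the subtree of }u,\ i\ne j\}$. No request-set contains another, so $\eta=1$. Also $\D=L-1$ and $\Gamma<2^L$.

Given a scheme, follow a path $u_1,\dots,u_L$ from the root as follows. If $u_j$ has target $(f_j,i_j)$, let $u_{j+1}$ be the child whose subtree avoids $f_j$. These targets are distinct. Joining $j$ to $i_j$ whenever $i_j<j$ gives a forest on $[L]$, which has an independent set $S$ with $|S|\ge L/2$. For $j<j'$ in $S$, the target of $u_{j'}$ lies in the request-set of $u_j$. A receiver that knows everything except these $|S|$ targets can thus decode them in order. Hence $\beta_q\ge L/2$.
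\end{example}

Now fix a vertex $v_R\in R$ for every edge $R$. Fix also a directed graph $G$ whose nodes are the edges of $\ch$, with all out-degrees at most $s$, where $s\ge1$. A \emph{trail for $v$} is a directed walk in $G$, possibly of one node, all of whose nodes contain $v$ and whose last node $R'$ has $v_{R'}=v$. For $\mc A\subseteq\mc E$, call $U\subseteq\mc V$ an \emph{$\mc A$-bundle with root $R$} if every $v\in U$ has a trail that starts at $R$ and stays in $\mc A$. A bundle is contained in its root, and a subset of a bundle is a bundle.

The next lemma is similar in spirit to the Sauer--Shelah bound for Littlestone dimension \cite{Bhaskar}. Here the tree we must find is more constrained, since each leaf has to avoid all edges off its own path.

\begin{lemma}\label{lem:count}
Every $\mc E$-bundle has at most $(32\D^3s)^{2\hn}$ vertices.
\end{lemma}
\begin{proof}
We first show that a large bundle can be made to avoid a few given edges.

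\emph{Claim 1: If $U$ is an $\mc A$-bundle, $\mc Z\subseteq\mc E$, and $z$ is an integer with $|\mc Z|<z\le|U|/2$, then $U$ contains an $(\mc A\setminus\mc Z)$-bundle of size at least $|U|/(2zs)$.}

Add the root to $\mc Z$. For each $v\in U$, fix a trail from the root and consider its last node in $\mc Z$. For at most $z$ vertices $v$, the trail ends at that node. For the others, the next node is one of at most $zs$ edges. Some edge is therefore the next node for at least $(|U|-z)/(zs)$ vertices. These vertices form the required bundle, with that edge as root.

Define a \emph{$(k,M)$-tree} in an $\mc A$-bundle $U$ to be a complete binary tree with $k$ levels and the following data. Each node is labeled by an edge in $\mc A$. Each leaf $f$ has an $\mc A$-bundle $U_f\subseteq U$ with $|U_f|\ge M$. A vertex of $U_f$ must lie in the label of a node exactly when that node is on the path from the root to $f$.

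\emph{Claim 2: Let $k$ be a power of two, $M\ge1$, and $F_k=k^{2k}(8\D s)^{k-1}$. For every $\mc A$, every $\mc A$-bundle of size at least $F_kM$ has a $(k,M)$-tree.}

For $k=1$, use the bundle itself and label the single node by its root. To pass from $k$ to $2k$, put $N=2\cdot4^k\D$ and $z=4^kN$. Then $F_{2k}=4zsF_k^2$. By induction, a bundle of size at least $F_{2k}M$ has a $(k,4zsF_kM)$-tree. Give each of its leaves two \emph{slots}, making $2^k$ slots in all.

For each slot we construct $N$ candidates. A candidate is a $(k,2M)$-tree in the bundle of the slot's leaf, and no two candidates, for the same or different slots, may share a label. We construct them one at a time. Fewer than $z$ labels have been used at any point, so Claim 1 gives a bundle of size at least $2F_kM$ that avoids them. The induction hypothesis then gives the next candidate.

Attach an independent, uniformly random candidate at each slot. Condition on the choice at one slot, and let $v$ be a vertex in one of its leaf bundles. At most $\D$ edges contain $v$, and each is a label in at most one candidate. So, with probability at least $1-\D/N$, the vertex $v$ lies in no label attached at another slot. Delete $v$ from this leaf bundle if it does lie in such a label. By Markov's inequality, a given leaf bundle loses more than half its vertices with probability at most $2\D/N$. There are $2^{2k-1}$ leaves, and $2^{2k-1}\cdot2\D/N<1$. Thus some choice leaves at least $M$ vertices at every leaf. Membership in the labels of the top $k$ levels is inherited from the first tree. We have a $(2k,M)$-tree, which proves Claim 2.

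Choosing one vertex from each leaf bundle of a $(k,1)$-tree gives a trace with a nested collection of length $k$. Take the power of two $k$ with $\hn<k\le2\hn$. Then every bundle has fewer than $F_k\le(8\D sk^2)^k$ vertices. Since $k\le2\D$, the lemma follows.
\end{proof}

\subsection{Dividing the clients into classes of low interference}
For the rest of this section assume $\D\ge2$, and put
\[
\eps_0=1/\lceil2500\D^3\ln\Gamma\rceil.
\]
We use two standard facts about independent random variables. The \emph{local lemma} \cite{AS} concerns events of probability at most $p$, each sharing variables with at most $D$ of the events, itself included. If $epD\le1$, then with positive probability none occurs. \emph{McDiarmid's inequality} \cite{McD} concerns a function $f$ that changes by at most $c_i$ when the $i$th variable changes. It states that $\Pr[|f-\E f|>t]\le2\exp(-2t^2/\sum_ic_i^2)$.

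\begin{lemma}\label{lem:conc}
Consider finitely many functions of independent random variables. Suppose that each has $\sum_ic_i^2\le38\D^3\eps_0$ and shares variables with at most $\Gamma^4$ of the functions. Then, with positive probability, all of them are within $1/4$ of their means.
\end{lemma}
\begin{proof}
A given function fails with probability at most $2\exp(-1/(304\D^3\eps_0))\le2\Gamma^{-8}$. Since $2e\Gamma^{-4}<1$, the local lemma applies.
\end{proof}

\begin{definition}
A \emph{weighted family} is a set $\mc Q\subseteq\mc E$ with vertex weights $w\ge0$ and a \emph{core} $U_R\subseteq R$ for each $R\in\mc Q$, such that $1\le w(U_R)\le2$. For $R,R'\in\mc Q$ and $\mc F\subseteq\mc Q$, define the \emph{interference}
\[
a(R,R')=w\big(U_R\cap(R'\setminus U_{R'})\big),\qquad a(R,\mc F)=\sum_{R'\in\mc F}a(R,R').
\]
The family is \emph{$\eps$-fine} if $a(R,R')\le\eps$ for all $R,R'\in\mc Q$. It is a \emph{$(d,\eps)$-class} if, in addition, $a(R,\mc Q)\le d$ for all $R\in\mc Q$.
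\end{definition}
Subfamilies inherit the weights and cores. We always have $a(R,\mc Q)\le2\D$, and $a(R,R')=0$ unless $R$ meets $R'$. In an $\eps$-fine family,
\begin{equation}\label{eq:sq}
\sum_{R'\in\mc Q}a(R,R')^2\le2\D\eps.
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $d\ge1$ and $\eps\le\eps_0$. Every $\eps$-fine family $\mc Q$ contains a $(5d,\eps)$-class $\mc F$ such that $a(R,\mc F)\ge2d$ for all $R\in\mc Q\setminus\mc F$.
\end{lemma}
\begin{proof}
For $y\in[0,1]^{\mc Q}$, put $\lambda_R(y)=\sum_{R'}a(R,R')y_{R'}$. By Brouwer's fixed point theorem, there is a $y$ with
\[
y_R=\min\{1,\max\{0,\,4-\lambda_R(y)/d\}\}\qquad\text{for all }R\in\mc Q.
\]
Put each $R$ in $\mc F$ independently with probability $y_R$. The function $a(R,\mc F)$ has mean $\lambda_R(y)$ and shares variables with at most $\Gamma^2$ such functions. By \eqref{eq:sq} and Lemma \ref{lem:conc}, some outcome of positive probability has $|a(R,\mc F)-\lambda_R(y)|\le1/4$ for all $R$. If $R\in\mc F$, then $y_R>0$ and so $\lambda_R(y)<4d$. If $R\notin\mc F$, then $y_R<1$ and so $\lambda_R(y)>3d$.
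\end{proof}

The proof of the upper bound in \eqref{eq:old} lowers the maximum degree by one in each round. In the next lemma, a remaining client can progress in either of two ways: its core grows, or many edges through its core are removed. Multiplicative weights record both kinds of progress. Lemma \ref{lem:count} limits the first kind, and $\D$ limits the second.

\begin{lemma}\label{lem:part}
For every integer $d\ge1$ and every $0<\eps\le\eps_0$, the set $\mc E$ can be partitioned into
\[
O\big(\D/d+\hn\log(1/\eps)\big)
\]
$(5d,\eps)$-classes, each with its own weights and cores.
\end{lemma}
\begin{proof}
Choose any $v_R\in R$ for each edge $R$. Start with $U_R=\{v_R\}$ and a directed graph $G$ on $\mc E$ with no arcs. We remove edges in phases $t=0,1,\dots$. In phase $t$ we use the weights
\[
w_t(v)=2^{-t}(1+1/d)^{c_t(v)},
\]
where $c_t(v)$ counts the edges containing $v$ that were removed in earlier phases. We maintain the invariant that, at the start of phase $t$, every remaining edge has $w_t(U_R)\ge1$. It holds for $t=0$. A phase has two steps.
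\begin{enumerate}
\item While there are remaining edges $R,R'$ with
\[
w_t(U_{R'})<2\quad\text{and}\quad w_t\big(U_R\cap(R'\setminus U_{R'})\big)>\eps,
\]
replace $U_{R'}$ by $U_{R'}\cup(U_R\cap R')$ and add the arc $R'\to R$ to $G$.
\item The remaining edges with $w_t(U_R)<2$ now form an $\eps$-fine family $\mc Q$. Take the class $\mc F\subseteq\mc Q$ given by Lemma \ref{lem:kernel}, output it, and remove its edges.
\end{enumerate}

We check the invariant. A remaining edge outside $\mc Q$ has $w_{t+1}(U_R)\ge w_t(U_R)/2\ge1$. Let $R\in\mc Q\setminus\mc F$, and let $\deg_{\mc F}(v)$ count the edges of $\mc F$ containing $v$. Then
\[
\sum_{v\in U_R}w_t(v)\deg_{\mc F}(v)\ge a(R,\mc F)\ge2d\ge d\,w_t(U_R).
\]
By Jensen's inequality,
\[
w_{t+1}(U_R)=\frac12\sum_{v\in U_R}w_t(v)(1+1/d)^{\deg_{\mc F}(v)}\ge\frac12(1+1/d)^d\,w_t(U_R)\ge1.
\]

At all times $U_R$ is an $\mc E$-bundle with root $R$. Indeed, a vertex added to $U_{R'}$ lies in $R'$, so its trail from $R$ can be extended backwards along the new arc. Each update increases a core's weight by more than $\eps$, so an edge gains at most $2/\eps$ outgoing arcs per phase.

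Suppose that an edge $R$ remains after $T\ge1$ phases. The invariant and Lemma \ref{lem:count}, with $s=2T/\eps$, give
\[
2^T\le(1+1/d)^\D|U_R|\le4^{\D/d}(64\D^3T/\eps)^{2\hn}.
\]
Take logarithms and use $\log T\le T/(4\hn)+\log(4\hn)$. This gives
\[
T\le4\D/d+4\hn\log(256\D^4/\eps).
\]
Each phase outputs one class, and $1/\eps\ge\D$. The lemma follows.
\end{proof}

\subsection{Serving the classes}
Call a family $\mc F\subseteq\mc E$ \emph{balanced} if there are vertex weights $z\ge0$ with $1\le z(R)\le9$ for all $R\in\mc F$. This condition concerns whole edges, whereas the weights of a class are controlled only on the cores.

\begin{lemma}\label{lem:split}
If $d\ge1$ and $\eps\le16^{-d}\eps_0$, every $(d,\eps)$-class $\mc F$ can be partitioned into two balanced families.
\end{lemma}
\begin{proof}
Let $\mc L(v)=\{R\in\mc F:v\in R\setminus U_R\}$. For $R\in\mc F$ we have $\sum_{v\in U_R}w(v)|\mc L(v)|=a(R,\mc F)\le d$. Hence the vertices of $U_R$ with $|\mc L(v)|>2d$ have total weight at most $1/2$.

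Assign the edges of $\mc F$ independently and uniformly to $\mc F_1$ or $\mc F_2$. For $c\in\{1,2\}$, put
\[
z_c(v)=\begin{cases}2^{|\mc L(v)|}w(v)&\text{if }|\mc L(v)|\le2d\text{ and }\mc L(v)\cap\mc F_c=\emptyset,\\0&\text{otherwise.}\end{cases}
\]
Then $\E z_c(U_R)\in[1/2,2]$. Reassigning $R'$ changes $z_c(U_R)$ by at most $4^da(R,R')$. By \eqref{eq:sq}, the squares of these changes sum to at most $2\D\eps_0$. Each function $z_c(U_R)$ shares variables with at most $2\Gamma^2$ such functions. Lemma \ref{lem:conc} therefore gives a partition with $z_c(U_R)\in[1/4,9/4]$ for all $c$ and $R$. For $R\in\mc F_c$, the weight $z_c$ vanishes on $R\setminus U_R$. So $\mc F_c$ is balanced with weights $4z_c$.
\end{proof}

We serve a balanced family with random sparse sums, as in \cite{BF}, and the local lemma, as in \cite{KMK}. We first round the weights. The Beck--Fiala theorem \cite{BeckFiala} states that real vertex weights can each be rounded up or down to an integer so that the weight of every edge changes by at most $\D$. Apply it to $2\D z$, and place on each vertex as many \emph{tokens} as its rounded weight. Every edge of the family then holds between $\D$ and $19\D$ tokens.

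A \emph{random transmission} activates each token independently with probability $1/(19\D)$. It sends the sum of the $b_v$ over the vertices $v$ that have an active token. An edge of the family is \emph{hit} if exactly one of its tokens is active. A client that is hit knows all but one term of the sum, and so is satisfied.

\begin{lemma}\label{lem:serve}
Let $\mc F$ be balanced. After $110$ independent random transmissions, each edge of $\mc F$ has been hit with probability at least $7/8$. There is also a choice of $O(\log\D)$ transmissions that hits every edge of $\mc F$.
\end{lemma}
\begin{proof}
One transmission hits a given edge with probability at least
\[
\frac1{19}\Big(1-\frac1{19\D}\Big)^{19\D-1}\ge\frac1{19e}>\frac1{52},
\]
and $e^{-110/52}<1/8$. Each edge shares tokens with at most $19\D^2$ edges. By the local lemma, $\lceil52\ln(19e\D^2)\rceil$ random transmissions hit every edge with positive probability.
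\end{proof}

Serving every class completely would multiply the main term of our bound by $\log\D$. To avoid this, we spend a constant number of transmissions per class and pass the unserved clients to another partition with a smaller bound on its number of classes. All the partitions are fixed before any transmission is drawn.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for every hypergraph $\ch$ with $\D\ge2$ and every prime power $q$,
\[
\beta_q(\ch)\le C\big(\sqrt{\hn\D}+\hn\log\D\,\log(\D\log\Gamma)\big).
\]
The bound is achieved by a scheme in which each transmission is a sum of messages and each client decodes from a single transmission.
\end{theorem}
\begin{proof}
Let $J=\lfloor\frac12\log(\D/\hn)\rfloor$. For $0\le j\le J$, put
\[
x_j=2^{J-j},\qquad d_j=4^jx_j,\qquad\eps_j=16^{-5x_j}\eps_0.
\]
By Lemma \ref{lem:part}, fix a partition $\mc P_j$ of all of $\mc E$ into $T_j$ classes with parameters $(5d_j,\eps_j)$, where
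\begin{equation}\label{eq:Tj}
T_j=O\big(\D/d_j+\hn x_j+\hn\log(1/\eps_0)\big)=O\big(2^{-j}\sqrt{\hn\D}+\hn\log(\D\log\Gamma)\big).
\end{equation}
Let $a_j(R,R')$ be the interference if $R$ and $R'$ lie in the same class of $\mc P_j$, and $0$ otherwise.

We construct sets $\mc E=\mc E_0\supseteq\dots\supseteq\mc E_J$ such that every client outside $\mc E_j$ is satisfied before stage $j$, and
\begin{equation}\label{eq:inv}
a_i(R,\mc E_j)\le5d_i4^{-j}\qquad\text{for all }R\in\mc E\text{ and }j\le i\le J.
\end{equation}
This holds for $j=0$. Suppose it holds for $j$. Taking $i=j$, we see that each class of $\mc P_j$, restricted to $\mc E_j$, is a $(5x_j,\eps_j)$-class. By Lemma \ref{lem:split}, $\mc E_j$ is partitioned into at most $2T_j$ balanced families. Give each family its own tokens.

If $j<J$, make $110$ random transmissions for each family. Let $\mc E_{j+1}$ consist of the edges of $\mc E_j$ that are not hit by a transmission for their own family. For $i>j$, Lemma \ref{lem:serve} shows that $a_i(R,\mc E_{j+1})$ has mean at most $5d_i4^{-j}/8$.

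To apply Lemma \ref{lem:conc}, treat the $110$ activations of one token as one variable. Changing it changes $a_i(R,\mc E_{j+1})$ by at most the sum of $a_i(R,R')$ over the edges $R'$ of its family that hold it. This sum is at most $\D\eps_0$. Over all tokens, these sums add up to at most $19\D\cdot2\D$. Their squares therefore add up to at most $38\D^3\eps_0$. If the functions for $R$ and $\tilde R$ share a token, there is a sequence $R,R',R'',\tilde R$ of edges in which consecutive ones meet. So each function shares variables with at most $J\Gamma^3\le\Gamma^4$ functions.

By Lemma \ref{lem:conc}, we can fix the transmissions so that, for all $R$ and all $i>j$,
\[
a_i(R,\mc E_{j+1})\le\frac{5d_i4^{-j}}8+\frac14\le5d_i4^{-(j+1)}.
\]
The last step uses $d_i4^{-j}\ge4$. This proves \eqref{eq:inv} for $j+1$.

At stage $J$, use the second part of Lemma \ref{lem:serve} to satisfy all of $\mc E_J$. The total length is at most $220\sum_{j<J}T_j+O(T_J\log\D)$. The theorem follows from \eqref{eq:Tj}, since $J\le\log\D$ and $2^{-J}\sqrt{\hn\D}\le2\hn$.
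\end{proof}

\subsection{A polynomial-time variant}
The fixed point in Lemma \ref{lem:kernel} can be avoided at the cost of a logarithmic factor.

\begin{proposition}\label{prop:alg}
There is a randomized algorithm that, given $\ch$ with $\D\ge2$, runs in expected time polynomial in $m$ and $n$. It always outputs a valid scheme whose length is $O(\log\D)$ times the bound of Theorem \ref{thm:upper}.
\end{proposition}
\begin{proof}
Replace the construction in Lemma \ref{lem:kernel} by the following one. Let $\kappa=\lceil\log\D\rceil$ and $\mc A_0=\mc Q$, and define
\[
\lambda_i(R)=2^{i-\kappa}a(R,\mc A_i),\qquad\mc A_{i+1}=\{R\in\mc A_i:\lambda_i(R)\le9d/4\}.
\]
Since $\lambda_0\le2$ and $\lambda_{i+1}\le2\lambda_i$, every $R\in\mc A_i$ has $\lambda_i(R)\le9d/2$. For $0\le i\le\kappa$, form $\mc F_i$ by sampling each edge of $\mc A_i$ with probability $2^{i-\kappa}$. By Lemma \ref{lem:conc}, we may require $|a(R,\mc F_i)-\lambda_i(R)|\le1/4$ for all $R$. Then each $\mc F_i$ is a $(5d,\eps)$-class. Every $R\in\mc A_i\setminus\mc A_{i+1}$ has $a(R,\mc F_i)\ge2d$, and $\mc F_\kappa=\mc A_\kappa$. Hence $\bigcup_i\mc F_i$ can take the place of $\mc F$ in Lemma \ref{lem:part}. After deleting repeated edges, each phase outputs at most $\kappa+1$ disjoint classes.

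The number of phases is polynomial, and every core update adds a vertex to a core. All weights, and all means used in Lemma \ref{lem:conc}, are explicit rational numbers of polynomial size. Beck--Fiala rounding takes polynomial time. Under the hypothesis of the local lemma, the resampling algorithm of Moser and Tardos \cite{MT} finds a good outcome with an expected number of resamplings at most the number of events. Finally, $\hn$ is used only to choose $J$. We try every integer $0\le J\le\frac12\log\D$ and keep the shortest scheme.
\end{proof}

\subsubsection*{Comparison with known bounds}
The bound of Theorem \ref{thm:upper} is $o(\D)$ whenever $\hn\log\D\log(\D\log\Gamma)=o(\D)$. Outside this range one should take the minimum of it and $\D$. The bound $\D$ is of most interest for $\D\le\log^2\Gamma$, since otherwise the bound $O(\log^2\Gamma)$ of \cite{KMK} is of no larger order. Throughout that range, our second term is only $O(\hn(\log\log\Gamma)^2)$.

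By Proposition \ref{prop:basic}, we may replace $\hn$ by the easily computed quantity $\D_2+1$. Consider hypergraphs of bounded codegree with $\D=\Theta(\log\Gamma)$. The best of the bounds $\D$, $O(\log^2\Gamma)$ and $O(\log\D\log n)$ is then of order $\log\Gamma$. (The last is noted in \cite{TSK} for the algorithm of \cite{SF}.) Theorem \ref{thm:upper} gives $O(\sqrt{\log\Gamma})$.

\section{A lower bound matching the main term}\label{sec:lower}
We now show that the term $\sqrt{\hn\D}$ is needed, whether or not the code is linear.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for every prime power $q$ and all integers $D\ge k\ge4$. Among hypergraphs with $\D\le D$ and at most $2^D$ edges,
\begin{enumerate}
\item[(a)] there is one with $\hn\le k$ and $\beta_q\ge c\sqrt{kD/\log q}$;
\item[(b)] there is one with $\D_2\le2$ and $\beta_q\ge c\sqrt{D/\log q}$.
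\end{enumerate}
\end{theorem}

The construction has $\ell$ levels of clients, with request-sets that shrink from each level to the next. The earlier clients that lack a given message form a good sample of all earlier clients. Changing that message does not affect the decoders in the sample. We will deduce that, for a short code, changing the targets of random later clients leaves most earlier decoders correct. One symbol per level can then be recovered from the codeword with small error.

\subsection{A random layered hypergraph}
Fix $q$ and an integer $\ell\ge1$. Put
\[
K=2000,\quad g=\lceil K\log q\rceil,\quad\sigma=2^g,\quad\rho=\sigma^3,\quad N=K\ell,\quad d=Ng.
\]
Let $n_i=\rho^{10\ell+i}$ for $i\in[\ell+1]$. Let $V$ be a set of $m_0=\rho^{12\ell}\ge n_{\ell+1}$ vertices. For $j\in[\ell]$, the level $P_j$ consists of $d$ groups of $n_j$ clients each. Since $\ell d\le(g\ell)^2\le\rho^\ell$, there are at most $m_0$ clients.

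Every vertex picks one uniformly random client from every group, with all picks independent. The request-set $R_p$ consists of the vertices that picked $p$. Every vertex is thus in $\ell d$ request-sets. Should two clients get the same request-set, they represent one edge and use the same decoder.

Write $P_{<i}=\bigcup_{j<i}P_j$. For a function $\psi$ on $P_{<i}$, define
\[
\mu(\psi)=\sum_{j<i}\frac1{dn_j}\sum_{p\in P_j}\psi(p),\qquad
\mu_v(\psi)=\frac1d\sum_{p\in P_{<i}:\ v\in R_p}\psi(p).
\]
Both give total mass $1$ to each level.

We need the Poisson functional representation of Li and El Gamal \cite[Section II]{LEG}. Given a pair $(v,f)$ of finite random variables, it provides auxiliary randomness that is independent of $v$ and includes a sequence $f_1,f_2,\dots$ of samples of $f$. It also provides an index $A$, determined by $v$ and this randomness. The pair $(v,f_A)$ has the law of $(v,f)$, and
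\begin{equation}\label{eq:pfr}
\E\log A\le I(f;v)+e^{-1}\log e+1\le I(f;v)+2.
\end{equation}

\begin{lemma}\label{lem:sample}
The picks can be fixed so that the following hold.
\begin{enumerate}
\item[(i)] No $R_p$ is empty, and no two vertices have three picks in common.
\item[(ii)] Let $2\le i\le\ell+1$. Let $v\in V$ and $f\in\{-1,0,1\}^{P_{<i}}$ be any jointly distributed random variables such that $v$ takes each value with probability at most $1/n_i$. Put $h_v=\E[f\mid v]$. Then
\[
\E\mu(f)\le2\,\E\mu_v(|h_v|)+\frac{7I(f;v)}g+\frac{100}K.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Property (i) fails with probability at most $m_0\exp(-\rho^\ell)+m_0^2(\ell d)^3n_1^{-3}<1/2$. For (ii), we first make the picks pass a family of tests, and then approximate $f$ by such tests.

\emph{The tests.} Fix $i$, and put $N_y=\min\{N,\sigma^y\}$ for $1\le y<i$. A \emph{table} $\theta$ has an entry $\theta_{r,a}(p)\in\{-1,0,1\}$ for each $y$, each $p\in P_{i-y}$ and all $r,a\in[\sigma^y]$. For $a>\sigma^y$ we set $\theta_{r,a}(p)=0$. The number of entries is $\sum_ydn_i\rho^{-y}\sigma^{2y}\le dn_i/(\sigma-1)$. So there are at most $\exp(2dn_i/\sigma)$ tables. For a vector $A=(A_1,\dots,A_N)$ of positive integers, define
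\[
\psi_{\theta,A}(p)=\frac1{N_y}\sum_{r=1}^{N_y}\theta_{r,A_r}(p)\qquad(p\in P_{i-y}).
\]

For $\psi:P_{<i}\to[-1,1]$, put $G_v(\psi)=\mu(\psi)-\mu_v(\psi+\psi^2/2)$. We have $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. For fixed $v$ and $\psi$, averaging over the picks of $v$ therefore gives
\[
\E e^{dG_v(\psi)/2}\le e^{d\mu(\psi)/2}\;\E\prod_{p\in P_{<i}:\ v\in R_p}\Big(1-\frac{\psi(p)}2\Big)\le1.
\]
The last step uses the independence of the picks and $1-x\le e^{-x}$. Since $\sum_{a\ge1}1/(2a^2)<1$, the variables
\[
Z_v(\theta)=\sum_Ae^{dG_v(\psi_{\theta,A})/2}\prod_{r=1}^N\frac1{2A_r^2}
\]
have mean at most $1$. For a fixed table, they are independent over $v\in V$.

Put $\alpha=\ln m_0+2d/\sigma+1$. For a fixed table and a fixed set $S$ of $n_i$ vertices, Markov's inequality shows that $\sum_{v\in S}\ln Z_v(\theta)>\alpha n_i$ with probability at most $e^{-\alpha n_i}$. The probability that this happens for some $i$, $\theta$ and $S$ is at most $\sum_ie^{-n_i}<1/2$. Fix picks for which it never happens and for which (i) holds.

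Now let $v$ be random as in (ii). Its law is a mixture of uniform laws on sets of size $n_i$. Hence $\E\ln Z_v(\theta)\le\alpha$ for every fixed table, and also for every random table independent of $v$. Keeping one term of the sum that defines $Z_v$, we obtain
\begin{equation}\label{eq:test}
\frac d2\,\E G_v(\psi_{\theta,A})\le\alpha+\sum_{r=1}^N\E\ln(2A_r^2).
\end{equation}
Here $A$ may be any random vector, and may depend on both $v$ and $\theta$.

\emph{Approximating $f$.} Put $\Lambda=I(f;v)+2$. Apply the Poisson representation $N$ times, with the same $v$ and independent auxiliary randomness. This gives sequences $(f_{r,a})_{a\ge1}$ that are jointly independent of $v$, and identically distributed indices $A_r$ with $\E\log A_r\le\Lambda$, by \eqref{eq:pfr}. Given $v$, the vectors $f_{r,A_r}$ are independent and have the conditional law of $f$. Let $\theta$ be the table with entries $f_{r,a}(p)$. Define the untruncated average
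\[
\phi(p)=\frac1{N_y}\sum_{r=1}^{N_y}f_{r,A_r}(p)\qquad(p\in P_{i-y}).
\]
On $P_{i-y}$, the functions $\phi$ and $\psi_{\theta,A}$ differ by at most $\delta_y=|\{r\le N_y:A_r>\sigma^y\}|/N_y$. Moreover,
\[
\sum_y\E\delta_y\le\sum_{y\ge1}\Pr[\log A_1>gy]\le\Lambda/g.
\]
The function $x+x^2/2$ is $2$-Lipschitz on $[-1,1]$, so $G_v(\phi)\le G_v(\psi_{\theta,A})+3\sum_y\delta_y$. With \eqref{eq:test} and $d=Ng$, this gives
\begin{equation}\label{eq:phi}
\E G_v(\phi)\le\frac{2\alpha}d+\frac{2+4\Lambda}g+\frac{3\Lambda}g\le\frac{72}K+\frac{7I(f;v)}g.
\end{equation}
Here we used $\ln m_0\le25d/K$ and $\sigma,d,g\ge K$.

Finally, $\E\mu(\phi)=\E\mu(f)$. Given $v$, the variable $\phi(p)$ has mean $h_v(p)$ and variance at most $1/N_y$. Therefore
\[
\E\mu_v(\phi+\phi^2/2)\le2\,\E\mu_v(|h_v|)+\sum_y\frac1{2N_y}.
\]
The last sum is at most $\frac12(\ell/N+1/(\sigma-1))\le1/K$. Adding this inequality to \eqref{eq:phi} proves (ii).
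\end{proof}

\subsection{Proving Theorem \ref{thm:lower}}
Fix the picks given by Lemma \ref{lem:sample}. We allow each vertex to stand for several messages, so that the next lemma can be iterated.

\begin{lemma}\label{lem:entropy}
Let the messages be divided into nonempty cells indexed by $V$, and let each client $p$ know exactly the cells outside $R_p$. Let $X$ be the encoder of any scheme over $\F_q$ that satisfies these clients. If $b$ is uniform and $b_{-v}$ denotes the messages outside cell $v$, then
\[
H(X(b))\ge\frac\ell4\log q+\min_{v\in V}H(X(b)\mid b_{-v}).
\]
\end{lemma}
\begin{proof}
Let $\nu(p)\in R_p$ be the cell that contains the target of $p$. Make the following choices independently for $i=1,\dots,\ell+1$.
\begin{itemize}
\item For $i\le\ell$, choose $p_i\in P_i$ uniformly and put $v_i=\nu(p_i)$. Let $\xi_i$ be the message vector with a uniform symbol at the target of $p_i$ and zeros elsewhere. Put $W_i=(p_i,\xi_i)$.
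\item Choose $v_{\ell+1}\in V$ uniformly. Let $\xi_{\ell+1}$ be uniform on that cell and zero elsewhere. Put $W_{\ell+1}=v_{\ell+1}$.
\end{itemize}
A vertex lies in $d$ request-sets of each level, and $m_0\ge n_{\ell+1}$. So each $v_i$ takes any given value with probability at most $1/n_i$.

Let $b^1$ be an independent uniform message vector. Put $b^{i+1}=b^i+\xi_i$ and $Y=X(b^{\ell+2})$. Each single $b^i$ is uniform and independent of all the choices above. Define
\[
I_i=I(W_i;Y\mid b^1,W_1,\dots,W_{i-1}),\qquad\Sigma=\sum_{i=1}^{\ell+1}I_i.
\]
By the chain rule,
\[
H(X(b))=H(Y)\ge\Sigma+H(Y\mid b^1,W_1,\dots,W_{\ell+1}).
\]
In the last term, the conditioning fixes the messages outside cell $v_{\ell+1}$ and leaves that cell uniform. This term is thus the average of $H(X(b)\mid b_{-v})$ over $v\in V$. It remains to prove that $\Sigma\ge\frac\ell4\log q$.

Run the decoder of $p$ on the codeword $Y$, with side-information taken from $b^i$. (Decoders are extended arbitrarily to inconsistent inputs.) Put $u^i(p)=0$ if it outputs the value of its target in $b^i$, and $u^i(p)=1$ otherwise. Then $u^{\ell+2}=0$. For $i\le\ell+1$ we have three facts.
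\begin{enumerate}
\item[(A)] $u^{i+1}$ is independent of $W_i$, since it is a function of $b^{i+1},\xi_{i+1},\dots,\xi_{\ell+1}$.
\item[(B)] $I(u^i;v_i)\le I_i$. Indeed, $u^i$ is a function of $(Y,b^1,W_1,\dots,W_{i-1})$, and $W_i$ is independent of $(b^1,W_1,\dots,W_{i-1})$.
\item[(C)] $u^i(p)=u^{i+1}(p)$ if $v_i\in R_p$ and $v_i\ne\nu(p)$. In this case $\xi_i$ changes neither the side-information nor the target of $p$.
\end{enumerate}

For $2\le i\le\ell+1$, apply Lemma \ref{lem:sample}(ii) with $v=v_i$. Take $f$ to be $u^i-\tilde u$ restricted to $P_{<i}$, where $\tilde u$ is a copy of $u^{i+1}$ independent of everything else. By (B), $I(f;v_i)\le I_i$. By (A), $h_{v_i}=\E[u^i-u^{i+1}\mid v_i]$. By (C),
\[
\E\mu_{v_i}(|h_{v_i}|)\le\frac1d\sum_{p\in P_{<i}}\Pr[v_i=\nu(p)]\le\sum_{j<i}\frac{n_j}{n_i}\le\frac1{2K}.
\]
Let $\pi_{i,j}$ be the average of $\E u^i(p)$ over $p\in P_j$. We have shown that
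\[
\sum_{j<i}(\pi_{i,j}-\pi_{i+1,j})\le7I_i/g+101/K.
\]
Summing over $i$ and using $\pi_{\ell+2,j}=0$ gives
\begin{equation}\label{eq:err}
\sum_{j=1}^\ell\pi_{j+1,j}\le7\Sigma/g+101\ell/K.
\end{equation}

Now fix $j\le\ell$. Client $p_j$ has the same side-information in $b^j$ and $b^{j+1}$. Given $Y$, $b^j$ and $p_j$, run its decoder and subtract the value of its target in $b^j$. This recovers the uniform symbol of $\xi_j$ unless $u^{j+1}(p_j)=1$. By (A), the probability of that event is $\pi_{j+1,j}$. The binary entropy of $\pi$ is at most $\log(5/4)+2\pi\le1/2+2\pi$. So Fano's inequality gives
\[
I_j\ge I(\xi_j;Y\mid b^1,W_1,\dots,W_{j-1},p_j)\ge(1/2-3\pi_{j+1,j})\log q.
\]
Sum over $j$, and use \eqref{eq:err} and $g\ge K\log q$. We obtain
\[
(1+21/K)\,\Sigma\ge(1/2-303/K)\,\ell\log q.
\]
With $K=2000$, this implies $\Sigma\ge\frac\ell4\log q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
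For $t\ge1$, let $\ch_t$ have vertex set $V^t$. For $a\in[t]$, its edges of \emph{type $a$} are the sets
\[
\{v_1\}\times\dots\times\{v_{a-1}\}\times R_p\times V^{t-a},
\]
over all $v_1,\dots,v_{a-1}\in V$ and all clients $p$. The maximum degree is at most $t\ell d=Ktg\ell^2$. The number of edges is at most $\sum_{a=1}^tm_0^a\le m_0^{2t}=2^{72tg\ell}\le2^{t\ell d}$.

\emph{Length.} We show by induction on $t$ that every scheme for $\ch_t$ has $H(X(b))\ge\frac{t\ell}4\log q$. Apply Lemma \ref{lem:entropy} to the edges of type $1$ and the cells $\{v\}\times V^{t-1}$. This settles $t=1$. For $t>1$, fixing any value of $b_{-v}$ leaves a valid scheme for the copy of $\ch_{t-1}$ in cell $v$. Hence $H(X(b)\mid b_{-v})\ge\frac{(t-1)\ell}4\log q$, which completes the induction. It follows that $\beta_q(\ch_t)\ge t\ell/4$.

\emph{Nesting.} We show that $\hn(\ch_t)\le3t+1$. Let $S_1\supsetneq\dots\supsetneq S_L$ be a root-to-leaf path of a nested collection in a trace. For $i<L$, let $a_i$ be the first coordinate in which the elements of $S_i$ do not all agree. The sequence $(a_i)$ is nondecreasing.

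Suppose that $a_i=\dots=a_{i+3}=a$, and consider three edges whose traces are $S_{i+1},S_{i+2},S_{i+3}$. None has type less than $a$, since it would then contain all of $S_i$. None has type greater than $a$, since its elements would then agree in coordinate $a$. So they are three distinct edges of type $a$ containing $S_{i+3}$. Two elements of $S_{i+3}$ differ in coordinate $a$. This gives two vertices of $V$ with three common picks, contrary to Lemma \ref{lem:sample}(i). Thus each value occurs at most three times among the $a_i$, and $L-1\le3t$.

\emph{Choice of parameters.} For (a), take $t=\lfloor(k-1)/3\rfloor\ge k/6$ and $\ell=\lfloor\sqrt{D/(Ktg)}\rfloor$. If $\ell\ge1$, then $\ch_t$ meets the constraints and
\[
\beta_q(\ch_t)\ge\frac18\sqrt{\frac{tD}{Kg}}.
\]
If $\ell=0$, then $k\ge\sqrt{kD/(Kg)}$. In that case take a hypergraph consisting of one nested collection of length $k$. It has $\D=\hn=k$ and fewer than $2^k$ edges, and $\beta_q=k$ by \eqref{eq:old}.

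For (b), take $t=1$ and the same formula for $\ell$, using a single edge if $\ell=0$. The codegree is at most $2$ by Lemma \ref{lem:sample}(i). Since $g=O(\log q)$, both statements follow.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $q$, and consider hypergraphs with $\D\le D$ and at most $2^D$ edges, where $D\ge4$. For $4\le k\le D/\log^4D$, the largest value of $\beta_q$ among those with $\hn\le k$ is $\Theta(\sqrt{kD})$. The largest value among those with $\D_2\le2$ is $\Theta(\sqrt D)$. The implied constants depend only on $q$.
\end{corollary}
\begin{proof}
The lower bounds are Theorem \ref{thm:lower}. If $\D=1$, one transmission suffices. Otherwise $\log(\D\log\Gamma)\le2\log D$, so the second term in Theorem \ref{thm:upper} is at most $2k\log^2D\le2\sqrt{kD}$. For the second statement, use $\hn\le\D_2+1\le3$ and $\log^2D=O(\sqrt D)$.
\end{proof}

\subsection{The dependence on $\Gamma$}
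For very large hypergraphs, the bound $\D$ can be exact for linear schemes even when $\hn\le2$. The proof adapts Tutte's construction of sparse graphs with large chromatic number \cite{Descartes}.

\begin{proposition}\label{prop:size}
For every prime power $q$ and every integer $D\ge1$, there is a hypergraph with $\D=D$ and $\D_2\le1$ for which every linear scheme over $\F_q$ has length at least $D$.
\end{proposition}
\begin{proof}
For $D=1$, take one edge with two vertices. Suppose that $\ch$ works for $D$ and has $m\ge2$ vertices. Let $P$ be a large set. For each $m$-subset $S\subseteq P$, place a copy of $\ch$ on $\{(S,p):p\in S\}$. For each $p\in P$, add the edge $R_p=\{(S,p):S\ni p\}$. The maximum degree is now $D+1$. Two vertices of one copy share no new edge, and vertices of different copies share at most one edge. So the codegree is still at most $1$.

Suppose that $X(b)=\sum_vb_va_v$, with $a_v\in\F_q^D$, is a valid encoder. Let $\nu(p)$ be the target of $R_p$. Decodability implies that $a_{\nu(p)}$ is outside the span of $\{a_v:v\in R_p,\ v\ne\nu(p)\}$. This span therefore lies in a hyperplane $\Pi_p$. At least $|P|/q^D$ of the elements $p$ have the same hyperplane $\Pi$. For large $P$, these elements have more than $|P|$ subsets of size $m$. The copy of $\ch$ for one such subset contains no target $\nu(p)$, so all its vectors $a_v$ lie in $\Pi$. Setting all other messages to zero gives a linear scheme of length $D-1$ for $\ch$, a contradiction.
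\end{proof}

\section{Discussion}\label{sec:disc}
We have bounded the optimal PICOD length by the geometric mean of the maximum degree and the hereditary nesting number, up to a constant factor and an additive term that depends only doubly logarithmically on $\Gamma$. Over a fixed field, this determines the order of the worst-case length in the range of Corollary \ref{cor:tight}.

Several questions remain. We do not know the best form of the additive term, and Proposition \ref{prop:size} shows the need for a dependence on $\Gamma$ only for linear schemes. The hypergraphs of Theorem \ref{thm:lower} depend on $q$, so that theorem does not bound $\min_q\beta_q(\ch)$. It would also be useful to remove the extra factor $\log\D$ from Proposition \ref{prop:alg}, and to extend the results to clients that demand several messages.

\end{document}
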